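\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\GapMin}{\mathsf{GapMin}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limitations of NP Oracles for Unique Functional Synthesis:\\
Nearly Tight Conditional Inapproximability of Circuit Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a specification defines an output uniquely in terms of $n$ inputs, a randomized algorithm with an NP oracle can synthesize a circuit for that output within a factor $O(n)$ of the minimum size. This factor comes from a learning algorithm that is three decades old. Exact circuit minimization was recently shown to be $\Sigma_2^p$-complete, but that result leaves room for a SAT-based tool that always comes within a constant factor of the optimum.

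We show that the factor $n$ is essentially optimal under three hardness assumptions. They are the existence of non-interactive witness-indistinguishable proofs of linear length, nearly exponential hardness of unsatisfiability for nondeterministic circuits, and the existence of nondeterministically easy languages whose truth tables are nearly incompressible in bounded time. Under these assumptions, for every $\varepsilon>0$, it is $\Sigma_2^p$-hard under nonuniform reductions to approximate the minimum size of a circuit equivalent to a given single-output circuit within a factor $n^{1-\varepsilon}$. Hence no efficient NP-oracle algorithm attains this factor unless the polynomial hierarchy collapses. Relative to a random oracle, we rule out the factor $n^{1-\varepsilon}$ with no assumptions. We also show that a reduction whose soundness rests on counting functions cannot prove such a result unless the hierarchy collapses.
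\end{abstract}

\section{Introduction}

In Boolean functional synthesis we are given a specification $F(X,Y)$ over inputs $X=\{X_1,\ldots,X_n\}$ and outputs $Y$, and we seek circuits $\Psi$, called Skolem functions, with $F(X,\Psi(X))\equiv\exists Y\,F(X,Y)$. The most benign case is that of an output whose value is determined by $X$ on every input. There is then no choice about which function to compute, and the quality of a solution is measured by its size.

Practical tools delegate their hard steps to SAT solvers, and \citet{JM25} proposed to study them as polynomial-time algorithms with an NP oracle. Adapting the learning algorithm of \citet{BCGKT96}, they showed that such an algorithm can find a circuit for a uniquely defined output whose size is polynomial in the optimum, however large the specification is. The learning algorithm returns a majority vote of $O(n)$ circuits of about the optimal size, so it loses a factor $O(n)$.

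Is this loss a feature of majority voting, or does every SAT-based technique suffer it? For the specification $Y_1\leftrightarrow C(X)$, the question asks how well an NP oracle can approximate the minimum circuit equivalent to $C$. \citet{Gaj27} recently proved that the exact problem is $\Sigma_2^p$-complete. We know of no earlier result that excludes a superconstant factor for algorithms with an NP oracle.

This work determines the exponent of the best possible factor, conditionally for ordinary circuits and unconditionally relative to a random oracle. Our contributions are as follows.
\begin{enumerate}
\item Under three assumptions stated in Section~\ref{sec:assumptions}, approximating the minimum equivalent circuit within $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard under nonuniform reductions (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The first assumption is a standard cryptographic one. The other two are strong worst-case lower bounds, one for coNP and one for nondeterministically easy languages. If coNP is only assumed to be subexponentially hard, we still obtain a factor $n^{\Omega(1)}$. The hard functions are total and have one output.

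\item Relative to a random oracle, the factor $n^{1-\varepsilon}$ is unattainable with an NP oracle, with no assumptions (Theorem~\ref{thm:rom}). Since the $O(n)$ upper bound relativizes, the best exponent in this model is exactly $1$.

\item The usual way to obtain a large gap in circuit size is to put a random table in the instance and count. We show that for total functions such an argument cannot give $\Sigma_2^p$-hardness unless the polynomial hierarchy collapses (Theorem~\ref{thm:barrier}). This explains why our soundness proofs use computational hardness.
\end{enumerate}

We do not prove the first result from the non-collapse of the polynomial hierarchy alone, and whether this is possible remains open.

Section~\ref{sec:prelims} gives preliminaries and the assumptions, and Section~\ref{sec:background} reviews the work we build on. Section~\ref{sec:limits} proves the two hardness theorems. Section~\ref{sec:power} proves the obstacle to counting arguments, and Section~\ref{sec:conclusion} concludes.

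\section{Preliminaries}\label{sec:prelims}

Circuits have fan-in two, and the size of a circuit is its number of nodes, including inputs. An oracle gate is charged its fan-in. We write $\CC(f)$ for the minimum size of a circuit computing $f$. A circuit of size $S$ has a description of $O(S\log S)$ bits. The choice of complete basis affects only constant factors and is immaterial here. Algorithms are random-access machines, logarithms are binary, $[M]=\{1,\ldots,M\}$, and $\ip{\cdot}{\cdot}$ is the inner product modulo $2$.

\begin{definition}
An instance of $\GapMin[g]$ is a single-output circuit $C$ on $n$ inputs and an integer $s\ge n$. It is a yes-instance if $\CC(C)\le s$, and a no-instance if $\CC(C)>g(n)\cdot s$.
\end{definition}

We reduce from the following $\Sigma_2^p$-complete problem. An instance of size $N$ is an $N$-bit description of a circuit $\varphi(w,z)$, where $w,z\in\bits^N$ and not every variable need be read. We say that $z$ \emph{refutes} $w$ if $\varphi(w,z)=0$. The instance is \emph{true} if some $w$ has no refutation, and \emph{false} otherwise. By padding, $N$ is a sufficiently large power of two. A \emph{nonuniform reduction} is a many-one reduction computed in polynomial time with polynomial advice. If $\Sigma_2^p\subseteq\Pi_2^p/\poly$, then the polynomial hierarchy collapses \citep{Yap83}, and this implication relativizes.

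\subsection{Hardness Assumptions}\label{sec:assumptions}

\begin{assumption}[Witness-indistinguishable proofs]\label{as:niwi}
There are a randomized polynomial-time prover, a deterministic polynomial-time verifier and a constant $c_0$ with the following properties. Given $1^N$, a circuit $W$ and a satisfying assignment of $W$, the prover outputs a proof of length $|W|\cdot N^{c_0}$, which the verifier always accepts. If $W$ is unsatisfiable, the verifier accepts no proof. For every polynomial $q$ and all large $N$, if $|W|\le q(N)$, then no circuit of size $q(N)$ distinguishes the proofs generated from two satisfying assignments of $W$ with advantage more than $1/10$.
\end{assumption}

\citet{GOS12} construct such proofs, with no setup, from the decisional linear assumption on bilinear groups. We need security only against polynomial-size circuits.

\begin{assumption}[Hardness of unsatisfiability, with exponent $\alpha\in(0,1)$]\label{as:unsat}
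For all large $v$, no nondeterministic circuit of size $2^{v^\alpha}$ accepts exactly the $v$-bit encodings of unsatisfiable 3-CNF formulas.
\end{assumption}

Malformed encodings are read as the empty formula. The assumption holds for every $\alpha<1$ if, for all large $m$, unsatisfiability of formulas with $m$ clauses requires nondeterministic circuits of size $2^{\Omega(m)}$. This is a nonuniform, nondeterministic form of the exponential time hypothesis; compare \citet{CGIMPS16}.

\begin{assumption}[Incompressible nondeterministic truth tables]\label{as:table}
There is $\beta>0$ such that for every $\delta>0$ some language has the following properties for all large $k$. On $k$-bit inputs it has a nondeterministic circuit of size $2^{\delta k}$. On the other hand, every randomized algorithm that runs in time $2^{(1+\beta)k}$, with any advice of at most $2^{(1-\delta)k}$ bits, errs with probability more than $1/3$ on some $k$-bit input. The threshold for $k$ may depend on the algorithm.
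\end{assumption}

This is the least standard of the three. It says that an algorithm without the time to search for witnesses can do little better than to store the answers. Lower bounds of this shape, against nearly maximal advice, are assumed for deterministic classes by \citet{CT21}. A candidate in NP is the set of $u\in\bits^k$ such that $H(u,y)=0^{5k}$ for some $y\in\bits^{5k}$, where $H$ is an unkeyed cryptographic hash function.

\subsection{Two Standard Tools}

For a randomized procedure $B:\bits^\lambda\to\bits$ and $K\in\bits^\lambda$, let
$\rho_B(K)=\mathbb{E}\,(-1)^{B(\sigma)\oplus\ip{K}{\sigma}}$, where the expectation is over uniform $\sigma$ and the coins of $B$. By Parseval's identity, at most $4/\gamma^2$ strings satisfy $\rho_B(K)\ge\gamma/2$.

\begin{theorem}[\citealp{GL89}]\label{thm:gl}
Using $\poly(\lambda,1/\gamma,\log(1/\xi))$ time and calls to $B$, one can output a list that, with probability at least $1-\xi$, contains every $K$ with $\rho_B(K)\ge\gamma$ and no $K$ with $\rho_B(K)<\gamma/2$.
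\end{theorem}

The last condition is obtained by estimating $\rho_B$ on each member of the usual list.

The second tool is used only for the random oracle theorem. A random string is \emph{$P$-fixing} if at most $P$ of its bits are fixed and the rest are uniform and independent.

\begin{theorem}[\citealp{Unr07}; \citealp{CDGS18}]\label{thm:presample}
Let $G$ be a uniformly random string, let $\mathsf{adv}(G)$ be any function of $G$ with $\ell$ output bits, and let $P\ge1$ and $\xi>0$. For each value $t$ of the advice there is a mixture $G_t$ of $P$-fixing strings with the following property. For every algorithm that receives $t=\mathsf{adv}(G)$ and makes $q<P$ queries, replacing its oracle $G$ by $G_t$ changes its overall acceptance probability by at most $(\ell+\log(1/\xi))\,q/P+\xi$.
\end{theorem}

\section{Background}\label{sec:background}

\subsection{Minimization with an NP Oracle}

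Without an oracle, circuit minimization is inapproximable for a simple reason: unsatisfiable circuits have trivial equivalents. An NP oracle removes this obstacle.

\begin{theorem}[\citealp{BCGKT96}]\label{thm:bshouty}
Given $n$ and $s$, an NP oracle, and equivalence queries to a function $f$ on $n$ inputs with $\CC(f)\le s$, a randomized algorithm finds a circuit of size $O(ns)$ for $f$ in expected time $\poly(n,s)$.
\end{theorem}

When a specification of $f$ is given, the oracle can answer the equivalence queries, and trying $s=n,2n,4n,\ldots$ gives an $O(n)$-approximation. To rule out a better factor one needs hardness beyond NP.

For DNF formulas, \citet{Uma99} proved $\Sigma_2^p$-hardness of approximation within polynomial factors using dispersers. \citet{DU09} improved the factors and matched one of them with an NP-oracle algorithm. For general formulas, exact minimization is $\Sigma_2^p$-complete under Turing reductions \citep{BU11} and under many-one reductions \citep{Jaa26}. For circuits, \citet{Gaj27} proves by gate elimination that it is $\Sigma_2^p$-complete to decide whether one gate can be saved. A superconstant gap calls for a different method. An NP oracle can count the variables on which a function depends, so the no-instances must have superlinear complexity in that number.

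\subsection{Cryptographic Methods for Circuit Size}

Our techniques come from work on the version of the problem in which the input is a truth table. That version lies in NP, so its hardness says nothing about NP-oracle algorithms. \citet{Hir22} proved NP-hardness for partial functions by hiding a secret under long random keys, so that a small circuit has room for only a few of the keys. \citet{Ila23} treated total functions relative to a random oracle.

The closest work is that of \citet{HI25}, who prove conditional NP-hardness for total truth tables. They assume witness-indistinguishable proofs, nondeterministic hardness of coNP, and a near-maximum circuit lower bound, and our three assumptions follow this pattern. In particular, we take from earlier work the device of proving ``the claim holds or $\psi$ is satisfiable'' for an unsatisfiable $\psi$ that is hard to refute. It was developed by \citet{KZ20} and \citet{Ila25}, building on \citet{FLS99}. We also use the trace-and-revoke idea from broadcast encryption \citep{NNL01}, the census technique \citep{Mah82}, and the re-encryption check of \citet{FO99}.

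The new element is a revocation scheme in which the candidates $w$ of a $\Sigma_2^p$ instance are the users, and a candidate can be revoked only by exhibiting a refutation. It is arranged so that all surviving candidates compute the same total function, and so that the gap can be nearly as large as the number of inputs.

\section{Limitations of NP Oracles}\label{sec:limits}

The function we construct is a decryption function. Its input names a row of a table of keys and a set of revoked keys, and carries an encryption of one bit under each remaining key of the row. Each candidate $w$ owns a few keys in every row. The input must refute every candidate whose keys have all been revoked. If $w$ is irrefutable, its keys therefore suffice for every input. If every candidate is refutable, then whichever keys a circuit relies on can be revoked, and the circuit must know nearly the whole table.

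The difficulty is that the function has to be total. A circuit that holds only the keys of $w$ must recognize inputs on which the other keys would decrypt differently. We first set up the revocation scheme and then give two solutions to this difficulty.

\subsection{Revoking Keys by Refuting Candidates}\label{sec:revoke}

Let $a\ge 12$ and $b>a+3$ be integer constants, to be chosen in that order. Put
\[
M=N^a,\qquad \lambda=N^3,\qquad L=N^b,\qquad d=\frac{L}{M\lambda},\qquad h=\Bigl(1-\frac1{N^2}\Bigr)M .
\]
A table of $L$ bits is viewed as $d$ rows, with row $r$ consisting of $M$ keys $K_{r,1},\ldots,K_{r,M}\in\bits^\lambda$. The two size thresholds are
\begin{equation}\label{eq:gap}
s=\frac{N^5L}{M}\qquad\text{and}\qquad S=\frac{L}{N^2},\qquad\text{so that}\qquad \frac Ss=\frac{M}{N^7}.
\end{equation}
We take $N$ large enough that $\log L\le N$. In bounds written $\poly(M)$, and later $\poly(v)$, the exponent does not depend on $b$. A set $A\subseteq[M]$ is \emph{admissible} if $|A|\le h$.

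The following lemma plays the role of the dispersers of \citet{Uma99}.

\begin{lemma}\label{lem:sets}
There are sets $\Gamma(w)\subseteq[M]$, for $w\in\bits^N$, with $|\Gamma(w)|\le 2N^4$, such that for every admissible $A$ the set
\[
\List(A)=\{w:\Gamma(w)\subseteq A\}
\]
has fewer than $M$ elements. Moreover, a circuit of size $\poly(M)$ maps each admissible $A$ to $\List(A)$ in lexicographic order.
\end{lemma}

\begin{proof}
Let $\Delta=(N+3)N^2$. To each nonempty string $p$ of length at most $N$ and each $i\in[\Delta]$, assign a uniform element of $[M]$, in a $\Delta M$-wise independent manner. This can be done by evaluating a random polynomial of degree less than $\Delta M$ over $\mathrm{GF}(2^{2N})$ and keeping $\log M$ bits, so the assignment has a circuit of size $\poly(M)$. Let $\Gamma_0(p)$ be the set of elements assigned to $p$.

For a fixed admissible $A$ and $M$ fixed distinct strings, the probability that all of them satisfy $\Gamma_0(p)\subseteq A$ is at most $(1-N^{-2})^{\Delta M}\le e^{-(N+3)M}$. There are at most $2^M\cdot2^{(N+1)M}$ choices of $A$ and the strings. Hence we can fix an assignment under which each admissible $A$ contains $\Gamma_0(p)$ for fewer than $M$ strings $p$.

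Let $\Gamma(w)$ be the union of $\Gamma_0(p)$ over the nonempty prefixes $p$ of $w$. Then $|\Gamma(w)|\le N\Delta\le2N^4$. To compute $\List(A)$, maintain for $i=1,\ldots,N$ the strings of length $i$ all of whose nonempty prefixes $p$ satisfy $\Gamma_0(p)\subseteq A$. Each stage tests at most $2M$ extensions and keeps fewer than $M$.
\end{proof}

\begin{definition}
A tuple $Z=(z_1,\ldots,z_M)$ of $N$-bit strings \emph{justifies} $A$ for $\varphi$ if $A$ is admissible and $z_i$ refutes the $i$th element of $\List(A)$ for each $i\le|\List(A)|$.
\end{definition}

This condition has a circuit of size $\poly(M)$. We use it through two facts.
\begin{enumerate}
\item[(J1)] If $w$ has no refutation and some $Z$ justifies $A$, then $\Gamma(w)\not\subseteq A$.
\item[(J2)] If $\varphi$ is false, every admissible $A$ is justified by the tuple $Z(A)$ of lexicographically first refutations, padded with zeros. If $A'\subseteq A$, then $\List(A')\subseteq\List(A)$, so $Z(A')$ can be computed from $A'$, $A$ and $Z(A)$ with the circuit of Lemma~\ref{lem:sets}.
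\end{enumerate}

\subsection{Conditional Hardness for Ordinary Circuits}\label{sec:plain}

Throughout this subsection, Assumptions~\ref{as:niwi}--\ref{as:table} hold, the second with exponent $\alpha$. Fix $0<\varepsilon<\alpha$ and an integer $a\ge(c_0+12)/\varepsilon$, and let
\[
v=\bigl\lceil (MN)^{1/\alpha}\bigr\rceil .
\]
Choose $b$ so large that each of the finitely many quantities written $\poly(v)$ below is at most $\min\{L/M,\,L^{\beta}\}$.

Apply Assumption~\ref{as:table} with $\delta=1/b$, and let $T\in\bits^L$ be the truth table of the resulting language at length $k=\log L$. Then $T$ has a nondeterministic circuit $Q$ of size at most $N$. For any fixed randomized algorithm and all large $N$, the algorithm cannot compute the entries of $T$ in time $L^{1+\beta}$ from $L/N$ bits of advice. We use $T$ as the table of keys, and write $\omega_r$ for the number of ones in row $r$.

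Let $\psi$ be a 3-CNF formula with a $v$-bit encoding. For $r\in[d]$, $A\subseteq[M]$, $\sigma\in\bits^\lambda$ and $c\in\bits^M$, define a circuit $W_{r,A,\sigma,c}$ as follows. Its input consists of a claimed row $(t_1,\ldots,t_M)\in(\bits^\lambda)^M$, a witness for $Q$ for each position of the row, a bit $\mu$, and an assignment $u$. It accepts if $u$ satisfies $\psi$, or if all of the following hold:
\begin{enumerate}
\item the claimed row has exactly $\omega_r$ ones;
\item for each of these ones, $Q$ accepts the corresponding position of row $r$ with the given witness;
\item $c_j=\mu\oplus\ip{t_j}{\sigma}$ for every $j\notin A$.
\end{enumerate}
The first two conditions force the claimed row to be row $r$ of $T$. All these circuits are obtained by substituting the constants $r,\omega_r,A,\sigma,c$ into one circuit of size $O(M\lambda N+v)=O(N^3v)$.

\begin{definition}
The function $f_{\varphi,\psi}$ takes an input $x=(r,A,Z,\sigma,c,\pi)$. Call $x$ \emph{well formed} if $Z$ justifies $A$ for $\varphi$ and the verifier of Assumption~\ref{as:niwi}, with parameter $N$, accepts $\pi$ as a proof for $W_{r,A,\sigma,c}$. If $x$ is well formed, then
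\[
f_{\varphi,\psi}(x)=c_j\oplus\ip{K_{r,j}}{\sigma}\qquad\text{for the least } j\notin A.
\]
Otherwise $f_{\varphi,\psi}(x)=0$.
\end{definition}

A circuit for $f_{\varphi,\psi}$ can be built in polynomial time from $\varphi$, $\psi$, $T$, $Q$ and the circuit of Lemma~\ref{lem:sets}. Its number of inputs is $n=O(N^{c_0+3}v)\le N^{c_0+4}(MN)^{1/\alpha}$. By the choice of $a$,
\begin{equation}\label{eq:n}
n^{\alpha-\varepsilon}\le N^{c_0+4}(MN)^{1-\varepsilon}\le M\,N^{c_0+5-a\varepsilon}\le \frac{M}{N^7}=\frac Ss .
\end{equation}
Also $n\le\poly(v)\le s$.

\begin{lemma}\label{lem:complete}
If $\varphi$ is true and $\psi$ is unsatisfiable, then $\CC(f_{\varphi,\psi})\le s$.
\end{lemma}

\begin{proof}
Let $w$ have no refutation. The circuit looks up $\omega_r$ and the keys $K_{r,j}$ for $j\in\Gamma(w)$. A lookup table with $d$ rows and $O(N^4\lambda)$ output bits has size $O(dN^4\lambda)=O(N^4L/M)$. Given $\omega_r$, the circuit tests whether $x$ is well formed with $\poly(v)$ further gates, and outputs $0$ if it is not.

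Suppose $x$ is well formed. Then $W_{r,A,\sigma,c}$ is satisfiable, by perfect soundness. Since $\psi$ is unsatisfiable, $c_j\oplus\ip{K_{r,j}}{\sigma}$ takes the same value for all $j\notin A$. By (J1) there is such a $j$ in $\Gamma(w)$, and the circuit uses the first one. The total size is $O(N^4L/M)+\poly(v)\le s$.
\end{proof}

For false $\varphi$, we would like to extract the keys from a circuit by running it on inconsistent ciphertexts. When $\psi$ is unsatisfiable, these have no proofs and reveal nothing. We therefore carry out the extraction for \emph{satisfiable} $\psi$, and afterwards transfer the conclusion to some unsatisfiable $\psi$.

Fix a witness for $Q$ at each position where $T$ is $1$. For false $\varphi$, any $\psi$, a row $r$ and an admissible $A$, an \emph{honest sample} $(x,\mu)$ is generated as follows. Choose $\mu$ and $\sigma$ uniformly. Put $c_j=\mu\oplus\ip{K_{r,j}}{\sigma}$ for $j\notin A$ and $c_j=0$ for $j\in A$. Obtain $\pi$ by running the prover on $W_{r,A,\sigma,c}$ with the true row, the fixed witnesses, $\mu$, and $u=0$. Let $x=(r,A,Z(A),\sigma,c,\pi)$. Every honest sample satisfies $f_{\varphi,\psi}(x)=\mu$.

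\begin{definition}
A circuit $D$ is a \emph{decoder} for $(\varphi,\psi)$ if, for every $r$ and every admissible $A$, an honest sample satisfies $D(x)=\mu$ with probability at least $9/10$.
\end{definition}

\begin{lemma}\label{lem:trace}
For all large $N$, if $\varphi$ is false and $\psi$ is satisfiable, then $(\varphi,\psi)$ has no decoder of size at most $S$.
\end{lemma}

\begin{proof}
Suppose $D$ is such a decoder, and let $u$ satisfy $\psi$. The assignment consisting of $u$ and zeros elsewhere satisfies every $W_{r,A,\sigma,c}$. Call a proof generated from it \emph{forged}. We use $D$ and forged proofs to compress $T$.

\textbf{Step 1: Predict one key.} Fix $r$ and an admissible $A$, and write $[M]\setminus A=\{j_1<\cdots<j_m\}$. For $0\le i\le m$, let $p_i$ be the probability that $D(x)=\mu$ when the honest experiment is changed in two ways: the bits $c_{j_1},\ldots,c_{j_i}$ are replaced by independent uniform bits, and the proof is forged.

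Witness indistinguishability, applied for each fixed $\mu$ and $\sigma$, gives $p_0\ge 9/10-1/10$. It applies because $|D|$ and $|W_{r,A,\sigma,c}|$ are bounded by a fixed polynomial in $N$. When $i=m$, the input $x$ is independent of $\mu$, so $p_m=1/2$. Hence $p_{i-1}-p_i\ge 3/(10M)$ for some $i$. Write $j(r,A)=j_i$.

Define $B(\sigma)$ as follows. Choose uniform bits $\mu$ and $g$, and generate $x$ as in experiment $i$ with the given $\sigma$ and with $c_{j_i}=\mu\oplus g$. Output $g$ if $D(x)=\mu$, and $1\oplus g$ otherwise. Conditioned on $g=\ip{K_{r,j_i}}{\sigma}$, the event $D(x)=\mu$ has probability $p_{i-1}$. Conditioned on the opposite, it therefore has probability $2p_i-p_{i-1}$. Thus
\[
\Pr\bigl[B(\sigma)=\ip{K_{r,j_i}}{\sigma}\bigr]
=\tfrac12p_{i-1}+\tfrac12(1-2p_i+p_{i-1})=\tfrac12+p_{i-1}-p_i ,
\]
and $\rho_B(K_{r,j_i})\ge\gamma:=1/(2M)$. To run $B$ one needs $D,Q,\psi,u,r,\omega_r,A,Z(A)$, the index $j_i$, and keys of row $r$ whose indices lie outside $A\cup\{j_i\}$. No witnesses for $Q$ are needed.

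\textbf{Step 2: Recover that key.} At most $16M^2$ strings $K$ have $\rho_B(K)\ge\gamma/2$. View them as integers. Each one other than $K_{r,j_i}$ differs from $K_{r,j_i}$ by a nonzero integer with fewer than $\lambda$ prime divisors. So one of the first $16M^2\lambda$ primes divides none of these differences. This prime, together with the residue of $K_{r,j_i}$ modulo it, is a \emph{fingerprint} of $O(\log M)$ bits. By Theorem~\ref{thm:gl}, the fingerprint and $\poly(M)$ calls to $B$ recover $K_{r,j_i}$ with probability at least $1-1/(3M)$.

\textbf{Step 3: Revoke and repeat.} For each row $r$, put $A_0=\emptyset$ and $A_{t+1}=A_t\cup\{j(r,A_t)\}$ for $0\le t<h$. All these sets are admissible. The advice for row $r$ consists of
\begin{itemize}
\item the number $\omega_r$, the indices $j(r,A_t)$ in order, and their fingerprints, using $O(M\log M)$ bits;
\item the tuple $Z(A_h)$, using $MN$ bits;
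\item the $M/N^2$ keys with indices outside $A_h$, using $MN$ bits.
\end{itemize}
We add $D,Q,\psi,u$ and the circuit of Lemma~\ref{lem:sets} once. The total length is
\[
O(dMN)+O(S\log S)+\poly(v)=O\Bigl(\frac{L\log L}{N^2}\Bigr)\le\frac LN .
\]

\textbf{Analysis.} To compute an entry of $T$, recover its whole row by applying Step~2 to $A_t$ for $t=h-1,\ldots,0$. At stage $t$, each key with index outside $A_{t+1}$ is either stored or already recovered, and $Z(A_t)$ is available by (J2). All stages succeed with probability at least $2/3$. There are $\poly(M)$ calls to $B$, each of which runs the prover once and evaluates $D$ once. The time is thus $L\cdot\poly(v)\le L^{1+\beta}$. This is a single algorithm in which only the advice depends on $N$, so we contradict Assumption~\ref{as:table} for all large $N$.
\end{proof}

By Lemma~\ref{lem:trace}, a small decoder certifies that $\psi$ is unsatisfiable. We next show that this certificate can be checked too cheaply for every unsatisfiable formula to have one.

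\begin{lemma}\label{lem:psi}
For all large $N$ there is an unsatisfiable $\psi$ with a $v$-bit encoding such that $\CC(f_{\varphi,\psi})>S$ for every false $\varphi$ of size $N$.
\end{lemma}

\begin{proof}
Choose $L$ independent random tapes for generating an honest sample. Say that $(\psi,\varphi,D)$ \emph{passes} if $\varphi$ is false, $|D|\le S$, and $D(x)=\mu$ for the sample generated from each tape, each row $r$ and each admissible $A$.

Fix a triple in which $\psi$ is satisfiable, $\varphi$ is false and $|D|\le S$. By Lemma~\ref{lem:trace}, $D$ errs with probability more than $1/10$ for some $r$ and $A$. So the triple passes with probability at most $(9/10)^L$. There are $2^{v+N+O(S\log S)}=2^{o(L)}$ triples. We can therefore fix the tapes so that no triple with satisfiable $\psi$ passes.

Consider the nondeterministic circuit that, on input $\psi$, guesses $\varphi$ and $D$ and checks that the triple passes. We hardwire the tapes, $T$, $Q$, the fixed witnesses and the circuit of Lemma~\ref{lem:sets}. Exhaustive search verifies that $\varphi$ is false and finds the tuples $Z(A)$. The size is at most
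\[
2^{M}\cdot2^{2N}\cdot L^{O(1)}\le 2^{MN}\le 2^{v^\alpha}.
\]
This circuit accepts no satisfiable formula. By Assumption~\ref{as:unsat}, it also rejects some unsatisfiable $\psi$. If $\varphi$ were false and a circuit $D$ of size at most $S$ computed $f_{\varphi,\psi}$, then $(\psi,\varphi,D)$ would pass, and $\psi$ would be accepted.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:niwi} and~\ref{as:table} hold, and that Assumption~\ref{as:unsat} holds with exponent $\alpha$. Then for every $0<\varepsilon<\alpha$, the problem $\GapMin[n^{\alpha-\varepsilon}]$ is $\Sigma_2^p$-hard under nonuniform reductions. If Assumption~\ref{as:unsat} holds for every $\alpha<1$, the same is true of $\GapMin[n^{1-\varepsilon}]$ for every $0<\varepsilon<1$.
\end{theorem}

\begin{proof}
The advice for size $N$ consists of $T$, $Q$, the circuit of Lemma~\ref{lem:sets} and the formula $\psi$ of Lemma~\ref{lem:psi}. Map $\varphi$ to a circuit for $f_{\varphi,\psi}$ and the threshold $s$. If $\varphi$ is true, then $\CC(f_{\varphi,\psi})\le s$ by Lemma~\ref{lem:complete}. If $\varphi$ is false, then $\CC(f_{\varphi,\psi})>S\ge n^{\alpha-\varepsilon}s$ by Lemma~\ref{lem:psi} and \eqref{eq:n}. For the last claim, apply the first with $\alpha=1-\varepsilon/2$ and with $\varepsilon/2$ in place of $\varepsilon$.
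\end{proof}

The circuits produced have size polynomial in $n$, so the gap is also a fixed power of the length of the instance.

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{as:niwi}--\ref{as:table} hold, the second for every $\alpha<1$, and that the polynomial hierarchy does not collapse. Consider CNF specifications $F(X,Y)$ such that $\forall X\exists Y\,F$ is true and $Y_1$ is uniquely defined in terms of $X$. For every $0<\varepsilon<1$, no randomized polynomial-time algorithm with an NP oracle finds, with probability at least $2/3$ on each such $F$, a circuit for $Y_1$ over $X$ within a factor $n^{1-\varepsilon}$ of the minimum size.
\end{corollary}

\begin{proof}
Given an instance $(C,s)$ of $\GapMin[n^{1-\varepsilon}]$, let $F$ be the Tseitin encoding of $C$, with $Y_1$ for the output gate and further outputs for the other gates. Run the supposed algorithm. Accept if its circuit has size at most $n^{1-\varepsilon}s$ and the oracle confirms that it is equivalent to $C$. This accepts yes-instances with probability at least $2/3$ and never accepts no-instances. After amplifying and fixing the coins, Theorem~\ref{thm:main} gives $\Sigma_2^p\subseteq\mathrm{P^{NP}}/\poly\subseteq\Pi_2^p/\poly$, and the hierarchy collapses.
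\end{proof}

\subsection{Unconditional Hardness Relative to a Random Oracle}

We now give all circuits and algorithms access to a uniformly random oracle $O$. The oracle supplies keys that are hard to find and easy to verify. This lets us dispense with proofs: the plaintext will be the whole row of keys, so that anyone who decrypts can check every other part of the ciphertext.

\begin{theorem}\label{thm:rom}
With probability $1$ over $O$, the following holds for every $0<\varepsilon<1$. The problem $\GapMin[n^{1-\varepsilon}]$ for circuits with $O$-gates is hard for $\Sigma_2^{p,O}$ under nonuniform reductions, and no bounded-error randomized polynomial-time algorithm with an $\mathrm{NP}^O$ oracle solves it.
\end{theorem}

\begin{proof}
It suffices to treat each rational $\varepsilon$. Take $a\ge12/\varepsilon$, and take $b$ so large that the $\poly(M)$ terms below are at most $L/M$. The instances $\varphi$ may now contain oracle gates. For each $N$, use disjoint parts of $O$ to define independent random functions
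\[
H(r,j,y)\in\bits^{\lambda-\log N},\qquad G(\sigma,j,y)\in\bits^N,\qquad G'(\sigma,\theta)\in\bits^{m},
\]
where $r\in[d]$, $j\in[M]$, $y\in\bits^\lambda$, $\sigma,\theta\in\bits^N$ and $m=4MN\lambda$.

Call $y$ a \emph{solution} for $(r,j)$ if $H(r,j,y)$ is all zeros. Each pair has $N$ solutions in expectation. Except with probability $2^{-\Omega(N)}$, every pair has between $1$ and $2N$ of them, and we then call $H$ \emph{regular}. For regular $H$, let $K_{r,j}$ be the least solution for $(r,j)$. Let $\Lambda_r\in\bits^m$ be the sorted list of all $(j,y)$ such that $y$ is a solution for $(r,j)$, padded with zeros, and let $\omega_r$ be the number of its entries.

The function $f_\varphi$ takes $x=(r,A,Z,\sigma,c_1,\ldots,c_M,e)$, with $c_j\in\bits^N$ and $e\in\bits^m$. It equals $1$ exactly when $Z$ justifies $A$ and there is a $\theta$ with
\begin{equation}\label{eq:valid}
e=\Lambda_r\oplus G'(\sigma,\theta)\qquad\text{and}\qquad c_j=\theta\oplus G(\sigma,j,K_{r,j})\quad\text{for all }j\notin A .
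\end{equation}
It has $n\le MN^5$ inputs, so $n^{1-\varepsilon}\le M/N^7=S/s$ and $n\le s$.

\textbf{Step 1: Upper bounds.} Condition \eqref{eq:valid} can be tested in size $\poly(M)$ from $\omega_r$ and any one key $K_{r,j}$ with $j\notin A$. The key determines the only possible $\theta$. Check that $e\oplus G'(\sigma,\theta)$ is a correctly padded, sorted list of $\omega_r$ distinct solutions for row $r$, which holds exactly when it equals $\Lambda_r$. Then read the other keys from this list and check the remaining equations. With all keys and all $\omega_r$ as advice, the reduction can therefore build a circuit for $f_\varphi$. If $w$ has no refutation, the keys indexed by $\Gamma(w)$ suffice by (J1), and $\CC(f_\varphi)\le s$ as in Lemma~\ref{lem:complete}.

\textbf{Step 2: A correct circuit queries a key.} For false $\varphi$, a row $r$ and an admissible $A$, a \emph{random input} has $Z=Z(A)$ and uniform $\sigma,c_1,\ldots,c_M,e$. Say that a circuit \emph{hits} if it queries a bit of $G(\sigma,j,K_{r,j})$ for some $j\notin A$. Fix all of $O$ except $G$ and $G'$, with $H$ regular. Let $E$ be the event that there are a false $\varphi$, a circuit $D$ of size at most $S$ for $f_\varphi$, a row $r$ and an admissible $A$, such that $D$ hits with probability less than $1/2$ on a random input. We claim that $\Pr[E]\le2^{-\Omega(N)}$.

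Let the advice be such a tuple $(D,r,A,Z(A))$ if $E$ occurs, and $\bot$ otherwise. It fits in $L$ bits. Consider two tests, both of which reject on $\bot$.
\begin{itemize}
\item Test~1 chooses uniform $\sigma$, $\theta$ and $(c_j)_{j\in A}$, completes $x$ by \eqref{eq:valid}, and accepts if $D(x)=1$. It accepts with probability $\Pr[E]$.
\item Test~2 runs $D$ on a random input, and accepts if $D$ outputs $1$ or hits. A random input satisfies \eqref{eq:valid} with probability at most $2^{-m}$, so this test accepts with probability at most $\frac34\Pr[E]$.
\end{itemize}
Each test makes at most $2L$ queries. Apply Theorem~\ref{thm:presample} to $(G,G')$ with $P=2^{N/2}$ and $\xi=2^{-N}$. This changes each acceptance probability by at most $2^{-\Omega(N)}$.

Now fix the advice and a $P$-fixing distribution. Except with probability $P/2^N$, no fixed position has first argument $\sigma$. In that case Test~1 can be generated as follows. Draw the oracle and a random input as in Test~2, draw an independent uniform $\theta$, and overwrite $G'(\sigma,\theta)$ and the values $G(\sigma,j,K_{r,j})$, $j\notin A$, so that \eqref{eq:valid} holds. The runs of $D$ before and after overwriting agree unless the earlier run hits or queries $G'(\sigma,\theta)$. The earlier run is independent of $\theta$, so it queries $G'(\sigma,\theta)$ with probability at most $S/2^N$. Thus Test~1 accepts with probability at most that of Test~2 plus $(P+S)/2^N$. Altogether $\Pr[E]\le\frac34\Pr[E]+2^{-\Omega(N)}$, which proves the claim.

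\textbf{Step 3: A small circuit finds too many solutions.} Let $E'$ be the event that $H$ is regular, $E$ fails, and some circuit $D$ of size at most $S$ computes $f_\varphi$ for some false $\varphi$. Suppose that $E'$ occurs. For each $r$ and admissible $A$ there is then an index $j=j(r,A)\notin A$ such that $D$ queries $G(\sigma,j,K_{r,j})$ with probability at least $1/(2M)$ on a random input. For each row, define $A_0,\ldots,A_h$ as in Lemma~\ref{lem:trace}. Take as advice $D$, the circuit of Lemma~\ref{lem:sets}, and the indices and the tuple $Z(A_h)$ for each row. This fits in $L/N$ bits.

Consider the algorithm that, for each $r$ and each $t<h$, runs $D$ on $MN$ random inputs for $(r,A_t)$, and evaluates $H(r,j,y)$ whenever $D$ queries some $G(\cdot,j,y)$. It misses a given key $K_{r,j(r,A_t)}$ with probability at most $e^{-N/2}$. So with probability at least $1/2$ it finds $dh\ge dM/2$ distinct solutions. It touches at most $q=L^{O(1)}$ values of $H$, including those queried by $D$.

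On the other hand, for any fixed advice and coins and a uniformly random oracle, each newly touched value of $H$ is zero with probability $N2^{-\lambda}$, whatever has been seen before. The probability of finding $dM/2$ solutions is therefore at most
\[
\bigl(qN2^{-\lambda}\bigr)^{dM/2}\le2^{-\lambda dM/4}=2^{-L/4}.
\]
A union bound over the advice gives $\Pr[E']\le2\cdot2^{L/N}\cdot2^{-L/4}$.

\textbf{Conclusion.} The probabilities of irregularity, $E$ and $E'$ are summable over $N$. By the Borel--Cantelli lemma, with probability $1$, for all large $N$ every true $\varphi$ has $\CC(f_\varphi)\le s$ and every false $\varphi$ has $\CC(f_\varphi)>S$. This proves hardness. An algorithm as in the statement would then give $\Sigma_2^{p,O}\subseteq\Pi_2^{p,O}/\poly$ and collapse the hierarchy relative to $O$. But the hierarchy is infinite relative to a random oracle with probability $1$ \citep{HRST17}.
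\end{proof}

\section{The Power of NP Oracles Against Counting Arguments}\label{sec:power}

It is tempting to avoid Assumption~\ref{as:table} by letting the reduction choose its table at random. On true instances the output would always be one of the few functions with small circuits. On false instances it would range over so many functions that most of them must be hard. We show that no reduction of this kind exists for total functions unless the hierarchy collapses. The reason is that learning gives a normal form for circuits, an idea that \citet{AT00} used for formula isomorphism.

\begin{theorem}\label{thm:barrier}
Let $R$ be a randomized nonuniform polynomial-time map from instances $\varphi$ of size $N$ to circuits on $n(N)$ inputs. Suppose there are integers $K_N\ge1$ such that, as the coins vary, the outputs of $R(\varphi)$ compute at most $K_N$ distinct functions if $\varphi$ is true, and at least $2K_N$ if $\varphi$ is false. Then the polynomial hierarchy collapses.
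\end{theorem}

\begin{proof}
Let $q(N)$ be a polynomial bound on the size of the outputs. Given a circuit $C$ of size at most $q(N)$, run the learner of Theorem~\ref{thm:bshouty} with size bound $q(N)$. Answer each equivalence query with the lexicographically first counterexample, found with the NP oracle. The run depends only on the coins and on the function computed by $C$. By truncating and repeating runs, make the failure probability smaller than the reciprocal of the number of such circuits, and fix coins that work for all of them. This gives a map $\mathsf{nf}$, computable in polynomial time with advice and an NP oracle, such that $\mathsf{nf}(C)=\mathsf{nf}(C')$ exactly when $C$ and $C'$ are equivalent.

Let $U_\varphi$ be the set of normal forms of the possible outputs of $R(\varphi)$. Membership in $U_\varphi$ is in $\Sigma_2^p/\poly$, by guessing the coins of $R$. The public-coin lower bound protocol of \citet{GS86} distinguishes $|U_\varphi|\ge2K_N$ from $|U_\varphi|\le K_N$ by asking for members of $U_\varphi$ with prescribed hash values. Reduce its error below $2^{-N}$ and fix its coins as advice. This places the false instances in $\Sigma_2^p/\poly$. Hence $\Sigma_2^p\subseteq\Pi_2^p/\poly$, and the hierarchy collapses.
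\end{proof}

Our reductions avoid this obstacle because their tables are determined by a short description, namely $Q$ or the rule that selects solutions of $H$. The tables are incompressible only for algorithms with limited time.

\section{Conclusion}\label{sec:conclusion}

We asked how close to the minimum size an NP-oracle algorithm can come when the function to be synthesized is unique and total. Under Assumptions~\ref{as:niwi}--\ref{as:table}, the second for every $\alpha<1$, and the non-collapse of the polynomial hierarchy, the factor $O(n)$ obtained by majority voting cannot be improved to $n^{1-\varepsilon}$. Relative to a random oracle the same holds unconditionally. In both settings, the loss in learning-based synthesis is shared by every efficient technique built on a SAT solver. The main remaining problem is to weaken the assumptions, and in particular to replace Assumption~\ref{as:table} by an ordinary circuit lower bound.

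\end{document}
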